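# A Short Proof of the Bias Bounds for Synthetic Controls with Multiple Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun, Ben-Michael, and Feller bound the bias of separate, concatenated, and average synthetic control weights under a low-rank factor model. We derive all three bounds from one projection inequality and one elementary tail bound, with constants and failure probabilities no larger than theirs. We use the conventions on which their proof relies: weights sum to one, factor strength is measured after de-meaning, and sub-Gaussian scale is defined by the moment generating function. With the last two conditions as originally printed, their main bounds still hold, given a minimum panel length and with a larger failure probability.

*Key words:* synthetic control method, linear factor model, sub-Gaussian vectors

*JEL classification codes:* C13, C21, C23.

## 1 Introduction

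The synthetic control method (SCM) compares a treated unit with a combination of donor units fitted to its pre-treatment history (Abadie et al., 2010). With $K$ outcomes, an analyst can fit each series separately, fit their concatenation, or fit their average. Sun, Ben-Michael, and Feller (2023, henceforth SBF) give finite-sample bias bounds for these three choices when the outcomes share a factor structure. Concatenation divides the overfitting term of the bound by $\sqrt K$, and averaging divides the whole bound by $\sqrt K$.

Their proof expands the bias in estimator-specific coefficients and controls the resulting terms through five lemmas. These include a covering argument, an imported maximal inequality, and separate estimates for the dependence created by de-meaning.

In this paper, we instead bound the imbalance in the factor loadings. Its effect on the pre-treatment residual lies in the span of the factors, so projecting the residual onto that span keeps all of the signal and only a few dimensions of the noise. Every random term is then the length of a projected sub-Gaussian vector, and a single lemma with a three-line proof handles them all. De-meaning and averaging enter only through their operator norms, so one argument covers the three estimators.

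Theorem 1 below recovers SBF's Theorem 1 and its explicit-probability versions, their Theorems 2–4. Like their proof, it takes the weights to sum to one, the eigenvalue condition to concern de-meaned factors, and the error scale to bound the moment generating function. Their printed assumptions differ on these three points. Proposition 1 treats the printed assumptions when the weights sum to one and the panel is not too short. Two examples show that neither restriction can be dropped.

**Related literature.** The closest work is SBF, whose proof is the only earlier one we know. The temporal aggregation bounds of Sun et al. (2024) are deduced from it. We keep SBF's idea of comparing the fitted objective with its value at oracle weights. We also keep the step, used by Ben-Michael et al. (2021), of controlling data-dependent weights by their $\ell_1$ norm and a maximum over donors.

Loading imbalance is a familiar object. Abadie et al. (2010) and Tian et al. (2023) solve for it under perfect fit, and Ferman (2021) studies it asymptotically. Spruk (2026) gives a deterministic Cauchy–Schwarz bound on the bias in terms of the systematic pre-treatment misfit that it produces.

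Finally, projecting noise onto the span of the regressors is standard in least squares theory, and the Gaussian averaging in our lemma is taken from Hsu et al. (2012). Our contribution is to show that these two devices are enough to replace SBF's chain of lemmas. The proofs below are self-contained.

## 2 Preliminaries

There are $N$ units, $K$ outcomes, and $T=T_0+1$ periods. Unit 1 is treated in period $T$, and the other $N_0=N-1$ units are donors. For $t\le T_0$, the observed outcome $Y_{itk}$ equals the untreated potential outcome $Y_{itk}(0)$.

For any scalars, vectors, or arrays $x_1,\dots,x_N$ indexed by units, write

$$x(\gamma)=x_1-\sum_{i=2}^N\gamma_ix_i$$

for the imbalance left by weights $\gamma$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector or array and the operator norm of a linear map.

A random vector $Z$ *has scale $s$* if $\mathbb E\exp(v\cdot Z)\le\exp(s^2\|v\|^2/2)$ for every $v$. If $B$ is a fixed linear map, then $BZ$ has scale $\|B\|s$, because $v\cdot BZ=(B'v)\cdot Z$.

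## 3 Balancing Factor Loadings: Identification

**Assumption 1.** The untreated outcomes are

$$Y_{itk}(0)=\alpha_{ik}+\beta_{tk}+L_{itk}+\varepsilon_{itk},$$

where only $\varepsilon_{itk}$ is random. Every $\gamma$ in the constraint set $\mathcal C$ satisfies $\sum_i\gamma_i=1$ and $\|\gamma\|_1\le C$. There are fixed *oracle weights* $\gamma^*\in\mathcal C$ with $L_{tk}(\gamma^*)=0$ for all $t,k$.

Factor the model component as $L_{itk}=\phi_i\cdot\mu_{tk}$, with loadings $\phi_i$ and factors $\mu_{tk}$ in $\mathbb R^d$. For weights shared across outcomes, $d$ is the rank $r$ of the $N\times TK$ matrix $L$. For weights fitted to outcome $k$ alone, we factor only that outcome's $N\times T$ block, and $d$ is its rank $r_k$. We assume $d\ge1$, since otherwise there is no bias. As in SBF, the quantity to be bounded is

$$\operatorname{Bias}_k(\gamma)=L_{Tk}(\gamma)=\mu_{Tk}\cdot\phi(\gamma).$$

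## 4 Balancing Factor Loadings: Estimation

### 4.1 Measures of imbalance

Each estimator applies a linear map $A$ to every unit's $T_0\times K$ array of pre-treatment outcomes, producing a vector $y_i\in\mathbb R^n$. The map de-means each column and then selects, stacks, or averages columns, as in Table 1. The estimated weights $\hat\gamma$ are any minimizer of $\|y(\gamma)\|$ over $\mathcal C$.

| Weights | Operation after de-meaning | $n$ | $d$ | $s$ |
|---|---|---|---|---|
| Separate | select column $k$ | $T_0$ | $r_k$ | $\sigma$ |
| Concatenated | stack the columns | $T_0K$ | $r$ | $\sigma$ |
| Average | average the columns | $T_0$ | $r$ | $\sigma/\sqrt K$ |

*Table 1: Parameters of the three estimators. Here $\sigma$ is the error scale in Assumption 2.*

De-meaning is an orthogonal projection. Selecting and stacking have norm 1, and averaging has norm $1/\sqrt K$. Hence $\|A\|\le s/\sigma$ in every row.

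### 4.2 Estimation error

Let $e_i=A\varepsilon_i$, where $\varepsilon_i$ is unit $i$'s array of pre-treatment errors. Let $F$ be the $n\times d$ matrix whose columns are obtained by applying $A$ to each coordinate of the factors. De-meaning removes $\alpha$, and weights that sum to one remove $\beta$. For $\gamma\in\mathcal C$ we therefore have

$$y(\gamma)=F\phi(\gamma)+e(\gamma),\qquad\text{and in particular}\qquad y(\gamma^*)=e(\gamma^*).$$

Let $P$ be the orthogonal projection onto the column space of $F$. Then $F\phi(\hat\gamma)=Py(\hat\gamma)-Pe(\hat\gamma)$. Also $\|Py(\hat\gamma)\|\le\|y(\hat\gamma)\|\le\|y(\gamma^*)\|$ by optimality. The triangle inequality gives

$$\boxed{\ \|F\phi(\hat\gamma)\|\le\|e(\gamma^*)\|+\|Pe_1\|+C\max_{i\ge2}\|Pe_i\|.\ }\tag{1}$$

The right side no longer involves the estimated weights.

### 4.3 Main result: Bias bounds

#### 4.3.1 Additional assumptions

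**Assumption 2.** The errors $\varepsilon_{itk}$ are independent, and each has scale $\sigma>0$.

**Assumption 3.** Every coordinate of every $\mu_{tk}$ lies in $[-M,M]$. For the estimator under study, the smallest eigenvalue of $F'F/n$ is at least $\xi>0$.

Define

$$\kappa=\frac{dM^2}{\xi},\qquad g=\sqrt{1+\|\gamma^*\|^2},\qquad \tilde C=4(1+\|\gamma^*\|).$$

A diagonal entry of $F'F/n$ is an empirical variance of numbers in $[-M,M]$, or an average of such variances. Thus $\xi\le M^2$ and $\kappa\ge d$. Note also that $C\ge1$ and $4\le4g\le\tilde C$.

#### 4.3.2 Bias bounds

**Theorem 1.** *Fix a row of Table 1 and let Assumptions 1–3 hold.*

*(a) With probability at least $1-5\exp\{-2n/(1+C)^2\}$,*

$$|\operatorname{Bias}_k(\hat\gamma)|\le\frac{dM^2}{\xi}\left[\tilde Cs+\frac{s}{\sqrt n}\,2C\sqrt{\log 2N_0}\right].\tag{2}$$

*(b) For every $\delta>0$, with probability at least $1-4\exp(-\delta^2/2)-\exp\{-n\delta^2/(s^2(1+C^2))\}$,*

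$$|\operatorname{Bias}_k(\hat\gamma)|\le\frac{dM^2}{\xi}\left[\tilde Cs+2\delta+\frac{s}{\sqrt n}\left(2C\sqrt{\log 2N_0}+(1+C)\delta\right)\right].\tag{3}$$

*For concatenated and average weights, each bound holds for all $k$ simultaneously.*

For separate, concatenated, and average weights, the pair $(s,\,s/\sqrt n)$ equals

$$\left(\sigma,\frac{\sigma}{\sqrt{T_0}}\right),\qquad\left(\sigma,\frac{\sigma}{\sqrt{T_0K}}\right),\qquad\left(\frac{\sigma}{\sqrt K},\frac{\sigma}{\sqrt{T_0K}}\right),$$

respectively. So (2) gives the three displays of SBF's Theorem 1, and (3) gives their Theorems 2–4. The only difference in the bounds is that several of their terms have the larger value $(1+1/\sqrt{T_0})\sigma$ in place of $\sigma$. Their failure probability for (3) is also larger, namely $8\exp(-\delta^2/2)+4\exp\{-n\delta^2/(2s^2(1+C^2))\}$. They state no explicit probability for (2).

The proof, in Appendix B, applies the tail bound of Appendix A to each term of (1).

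#### 4.3.3 The assumptions as originally printed

Assumptions 1–3 make explicit three conventions that SBF's argument uses.

1. **Weights sum to one.** SBF state this only for oracle weights, but their error decomposition for estimated weights has no $\beta$ term. Sun et al. (2024) include it in the definition of $\mathcal C$.
2. **Factors are de-meaned.** SBF state the eigenvalue condition for uncentered factors, under the normalization $\sum_{t=1}^TL_{itk}=0$. Their equations (6)–(7), however, treat $\phi_i\cdot\mu_{tk}$ as the model component of the de-meaned outcome. When that is so, their condition is our Assumption 3.
3. **Scale refers to the moment generating function.** SBF print a tail bound. The proof of their Lemma 3 assigns scale $\sigma\|v\|$ to linear combinations $v\cdot\varepsilon$. This rule holds for our definition, but does not follow from the tail bound with the same $\sigma$.

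The same proof covers the printed forms of the last two conditions. Let $F_0$ be defined like $F$ but without de-meaning.

**Proposition 1.** *Let Assumption 1 hold with $\sum_{t=1}^TL_{itk}=0$ for all $i,k$. Let the errors be independent and mean zero, with $\mathbb P(|\varepsilon_{itk}|\ge x)\le2\exp(-x^2/(2\sigma^2))$ for all $x\ge0$. Let Assumption 3 hold with $F_0$ in place of $F$, and suppose $T_0\ge3\sqrt\kappa$. Then:*

*(a) Both parts of Theorem 1 hold with $3\sigma$ in place of $\sigma$.*

*(b) Bound (2) holds with $\sigma$ unchanged, with probability at least $1-5N_0\exp\{-n/(1152(1+C)^2)\}$.*

SBF compare their bounds with $N$ and $C$ fixed. In that regime, the probability in (b) tends to one exponentially in $n$. Appendix C proves the proposition and shows that it fails if either the sum-to-one condition or the condition on $T_0$ is removed.

## 5 Conclusion

Under Assumptions 1–3, the three bias bounds are instances of inequality (1), with the parameters in Table 1.

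The proof gives two further facts. First, by (4) below, the imperfect-fit term needs only the factor $\sqrt\kappa$ rather than $\kappa$. Second, independence is used only to show that the full error array has scale $\sigma$. Theorem 1 therefore also holds for dependent errors with that property. Examples are centered, jointly Gaussian errors whose covariance matrix has largest eigenvalue at most $\sigma^2$.

# Appendix

## A Auxiliary lemma and proof

**Lemma 1.** *Let $Z$ have scale $s>0$, and let $Q$ be a fixed orthogonal projection of rank $m\ge1$. For $z>0$, put $p(z)=2\exp(-z^2/2)$. Then*

$$\mathbb P\left(\|QZ\|>sz\sqrt m\right)\le\min\{p(z),\,p(z)^{m/2}\}.$$

*Proof.* We may assume $s=1$ and $p(z)<1$. For $m=1$ the claim is the two-sided Chernoff bound. For $m\ge2$, let $G$ be an independent standard Gaussian vector. Integrating $\exp(G\cdot QZ/\sqrt2)$ in either order gives

$$\mathbb E\exp(\|QZ\|^2/4)=\mathbb E\exp(G\cdot QZ/\sqrt2)\le\mathbb E\exp(\|QG\|^2/4)=2^{m/2}.$$

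By Markov's inequality, the probability is at most $2^{m/2}\exp(-mz^2/4)=p(z)^{m/2}\le p(z)$. ∎

## B Proof of the main result

*Proof of Theorem 1.* By independence, the full error array has scale $\sigma$. The map $\varepsilon\mapsto\varepsilon(\gamma^*)$ has norm $g$, and $\|A\|\le s/\sigma$. Hence each $e_i$ has scale $s$, and $e(\gamma^*)$ has scale $gs$.

Fix $z,\delta>0$. Apply Lemma 1 with $Q=I$, of rank $n$, and with $Q=P$, of rank $d$. Since $N_0\,p(\sqrt{2\log N_0}+\delta)\le p(\delta)$, a union bound shows that

$$\|e(\gamma^*)\|\le gsz\sqrt n,\qquad\|Pe_1\|\le s\delta\sqrt d,\qquad\max_{i\ge2}\|Pe_i\|\le s\left(\sqrt{2\log N_0}+\delta\right)\sqrt d$$

outside an event of probability at most $p(z)^{n/2}+4\exp(-\delta^2/2)$.

Assumption 3 gives $|\operatorname{Bias}_k(\hat\gamma)|\le M\sqrt d\,\|\phi(\hat\gamma)\|\le\sqrt{\kappa/n}\,\|F\phi(\hat\gamma)\|$. Outside the same event, (1) and $d\le\kappa$ therefore yield

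$$|\operatorname{Bias}_k(\hat\gamma)|\le\sqrt\kappa\,gsz+\frac{\kappa s}{\sqrt n}\left(C\sqrt{2\log N_0}+(1+C)\delta\right).\tag{4}$$

For concatenated and average weights, the event does not depend on $k$.

It remains to choose $z$ and $\delta$. We use $\sqrt\kappa\le\kappa$ and $\sqrt{2\log N_0}\le2\sqrt{\log2N_0}$. Because $p(2)\le\exp(-1)$, we also have

$$p(2+u)^{n/2}\le\exp(-n/2-nu^2/4)\qquad(u\ge0).$$

(a) Take $z=2$ and $\delta=2\sqrt n/(1+C)$. Then (4) implies (2), since $2g+2\le\tilde C$. The failure probability is at most $\exp(-n/2)+4\exp\{-2n/(1+C)^2\}$, which suffices because $C\ge1$.

(b) Take $z=2+2\delta/(gs)$. Then (4) implies (3), since $gsz=2gs+2\delta\le\tilde Cs+2\delta$. The failure probability is at most $\exp\{-n\delta^2/(gs)^2\}+4\exp(-\delta^2/2)$, which suffices because $g^2\le1+C^2$. ∎

## C Additional details on the printed assumptions

Nothing in this appendix is needed for Theorem 1.

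*Proof of Proposition 1.* We check Assumptions 2 and 3 with modified constants.

Integrating the tail bound gives $\mathbb E\varepsilon^{2j}\le2(2\sigma^2)^jj!$ for each error $\varepsilon$. Jensen's inequality gives $\mathbb E\exp(-\lambda\varepsilon)\ge1$. Using $(2j)!\ge2^j(j!)^2$, we obtain

$$\mathbb E\exp(\lambda\varepsilon)\le2\,\mathbb E\cosh(\lambda\varepsilon)-1\le1+4\sum_{j\ge1}\frac{(\lambda^2\sigma^2)^j}{j!}\le\exp(4\lambda^2\sigma^2).$$

So Assumption 2 holds with $\sqrt8\,\sigma$.

The loadings span $\mathbb R^d$, so the normalization of $L$ forces $\sum_{t=1}^T\mu_{tk}=0$. The pre-treatment mean of the factors is then $m_k=-\mu_{Tk}/T_0$. In the three rows of Table 1, the matrix $(F_0'F_0-F'F)/n$ equals $m_km_k'$, $K^{-1}\sum_km_km_k'$, and $\bar m\bar m'$, respectively, where $\bar m=K^{-1}\sum_km_k$. Each has norm at most $dM^2/T_0^2\le\xi/9$. So Assumption 3 holds with $8\xi/9$.

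The tail bounds in Appendix B are thus multiplied by $\sqrt8$, and the factor $\sqrt{\kappa/n}$ by $\sqrt{9/8}$. We still have $d\le\kappa$, because the diagonal entries of $F_0'F_0/n$ are at most $M^2$. Hence (4) holds with $3s$ in place of $s$, with the same probability. Part (a) follows from it as before.

For (b), let $\delta=\sqrt n/(24(1+C))$, so that the claimed failure probability is $5N_0\exp(-\delta^2/2)$. We may assume this is below one, in which case $\sqrt{2\log N_0}\le\delta$. Taking $z=5/4$ gives

$$|\operatorname{Bias}_k(\hat\gamma)|\le3\kappa s\left(\frac{5g}4+\frac{2(1+C)\delta}{\sqrt n}\right)=\kappa s\,\frac{15g+1}{4}\le\kappa\tilde Cs,$$

which implies (2). Since $p(5/4)^{1/2}<0.96$, the failure probability is at most $0.96^n+4\exp(-\delta^2/2)\le5\exp(-\delta^2/2)$. ∎

The following two examples satisfy all of SBF's printed assumptions. In both, $K=1$, $N=3$, $T_0\ge3$, and the errors are independent standard Gaussians. The loadings are $(\phi_1,\phi_2,\phi_3)=(0,a,-a)$ with $a>0$, and $\gamma^*=(1/2,1/2)$. The bias is $a\mu_T(\hat\gamma_3-\hat\gamma_2)$, while the right sides of (2) and (3) do not depend on $a$.

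**Example 1 (De-meaning can remove the factor).** Let $\mathcal C$ be the simplex and $\beta=0$. Set $\mu_t=1$ for $t\le T_0$ and $\mu_T=-T_0$. Then $F_0'F_0/n=1$, but $F=0$. So $\hat\gamma$ does not depend on $a$, and $\hat\gamma_2\ne\hat\gamma_3$ almost surely. As $a\to\infty$, the bounds fail with probability tending to one. Here $T_0=\sqrt\kappa$, so the constant 3 in the condition $T_0\ge3\sqrt\kappa$ cannot be lowered to 1.

**Example 2 (Weights that do not sum to one).** Let $T$ be even, $\mu_t=(-1)^t$, $\beta_t=a\mu_t$, and $\mathcal C=\{(1/2,x):0\le x\le1/2\}$. Here $\kappa=1$ and $T_0\ge3\sqrt\kappa$. The three units have mean paths $a\mu_t$, $2a\mu_t$, and $0$, so the residual on $\mathcal C$ is $e_1-e_2/2-xe_3$. By the symmetry of $e_3$, its norm is minimized at $x=0$ with probability $1/2$. The absolute bias is then $a/2$, which exceeds the bounds for large $a$, however long the panel.
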